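# A Sharp and Stable Converse to Low-Rank Matrix Completion

Claude

*Autonomous unpublished manuscript*

***Abstract*—Suppose that a rank-$r$ matrix fits the entries of a $d\times N$ matrix $\mathbf X$ on a set $\Omega$ of observed locations. Pimentel-Alarcón and Nowak showed that $\mathbf X$ then has rank at most $r$, provided that $\mathbf X$ is generic, $\Omega$ meets a combinatorial condition, and the fit is exact.**

**We determine the patterns for which this converse holds, and those for which it survives when the fit is only approximate. Both answers depend on the number $\kappa$ of redundant observations. The exact converse holds if and only if $\kappa\ge1$. For matrices with random factors and an arbitrary spectrum, and for fixed $r$, the approximate converse holds with a constant independent of the size of the matrix if and only if $\kappa/|\Omega|$ is bounded below. In particular, for any $\gamma>0$, any $(1+\gamma)r(d+N-r)$ entries suffice, wherever they are located. For general patterns the constant is at most exponential in $|\Omega|/\kappa$, and this growth cannot be avoided. With $\mathcal O(rN+r^2d\log^2 2r)$ arbitrary entries, the constant does not depend on $r$ either.**

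## I. Introduction

Low-rank models are routinely fitted to data with missing values, and a good fit is taken as evidence that the full dataset is nearly low-rank. The theory of low-rank matrix completion (LRMC) [1] runs in the other direction: it assumes low rank and deduces that the missing values can be recovered. Pimentel-Alarcón and Nowak [2] asked when the assumption can itself be deduced from the data.

**Problem 1.** *For which patterns $\Omega$ does the existence of a rank-$r$ matrix equal to a generic $\mathbf X$ on $\Omega$ imply that $\operatorname{rank}(\mathbf X)\le r$?*

Their main theorem gives a sufficient condition, built on the criterion for finite completability in [3]. It asks for $r(d-r)+1$ constraints, all but one of which are arranged in $r$ groups that satisfy Hall-type inequalities. Ashraphijuo, Wang and Aggarwal developed this approach for tensors [4] and for sparsely corrupted entries [5], again under completability conditions. When the observed values are themselves generic, as happens if $\mathbf X$ has full rank, Problem 1 is a question about generic and typical completion ranks [6], [7].

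These results require exact agreement on the uncorrupted entries. But suppose that a solver returns a rank-$r$ matrix whose error on each observed entry is $10^{-6}$. An exact converse says nothing about this outcome, and Proposition 1 below shows that the error can be arbitrarily small even though the components of $\mathbf X$ beyond the first $r$ have constant size. This leads to a second question.

**Problem 2.** *For which patterns $\Omega$ does the existence of a rank-$r$ matrix close to $\mathbf X$ on $\Omega$ imply that $\mathbf X$ is close to rank $r$?*

The closest earlier work is the rank test of Shapiro, Xie and Zhang [7]. It allows a deterministic pattern, but its analysis is local and asymptotic, and uses a condition that makes the completion locally unique. Generalization bounds [8] rely on random sampling, and property testers for rank [9] choose their own queries.

In this paper we answer both problems with necessary and sufficient conditions. The answer to Problem 1 follows quickly from classical facts about secant varieties. Our main contribution is the answer to Problem 2 for matrices with random factors. It is a non-asymptotic bound that holds for every pattern and every spectrum, against all rank-$r$ matrices at once.

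### Organization of the paper

Section II gives the model and the results, and Section III discusses their consequences. Section IV explains how to check our conditions on $\Omega$. Section V contains the proofs.

## II. Model and main results

Let $1\le r<\min\{d,N\}$. Let $\Omega\subseteq[d]\times[N]$ have $m\ge1$ elements, $\ell_j$ of them in column $j$. For $T\subseteq\Omega$, write $\mathbf X_T\in\mathbb R^T$ for the entries of $\mathbf X$ in $T$. The letter $C$ denotes absolute constants, which may change from line to line.

**Definition 1** (Redundancy)**.** *Let $\mathbf J_k(T)$ be the Jacobian of the map $(\mathbf U,\mathbf V)\mapsto(\mathbf U\mathbf V^{\mathsf T})_T$ on $\mathbb R^{d\times k}\times\mathbb R^{N\times k}$. Let $\rho_k(T)$ be its maximal rank, which is attained at almost every point. The* redundancy *of $T$ is*
$$\kappa(T):=|T|-\rho_r(T).$$
*We abbreviate $\kappa(\Omega)$ to $\kappa$.*

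The function $\rho_r$ is the rank function of the completion matroid [10], [11]. Our two conditions on $\Omega$ are:

> **(R1)** $\kappa\ge1$.
>
> **(R2)** $\kappa\ge\gamma m$, for a given $\gamma>0$.

Both can often be verified by counting. As we show in Lemma 1,
$$\kappa\ \ge\ \sum_{j=1}^N\max\{\ell_j-r,0\}-r(d-r)\ \ge\ m-r(d+N-r).\tag{1}$$

**Example 1.** *If $N\ge2d$ and every column has $2r$ observed entries, in any positions, then **R2** holds with $\gamma=1/4$.*

For Problem 1 we use the genericity assumption of [2], in an equivalent form.

> **(A1)** $\mathbf X=\mathbf U\mathbf V^{\mathsf T}$, where $(\mathbf U,\mathbf V)$ has an absolutely continuous distribution on $\mathbb R^{d\times r^\star}\times\mathbb R^{N\times r^\star}$ and $r^\star\le\min\{d,N\}$.

**Theorem 1.** *Let $r^\star>r$.*

*(a) Under **A1**, with probability 1, every matrix of rank at most $r$ differs from $\mathbf X$ in at least $\kappa$ observed entries.*

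*(b) For every $\mathbf X$ in a nonempty open subset of the rank-$r^\star$ matrices, some rank-$r$ matrix differs from $\mathbf X$ in at most $\kappa$ observed entries.*

*Hence the converse in Problem 1 holds if and only if $\Omega$ satisfies **R1**.*

Problem 2 needs a quantitative form of genericity, because a distribution allowed by **A1** can concentrate near any matrix of rank $r^\star$.

> **(A2)** $\mathbf X=\sum_{k=1}^R\sigma_k\mathbf u_k\mathbf v_k^{\mathsf T}$, where $R>r$ and $\sigma_1\ge\dots\ge\sigma_R>0$ are arbitrary and fixed. The entries $u_{ik},v_{jk}$ of the vectors $\mathbf u_k,\mathbf v_k$ are independent. Each has second moment at most 1 and a density bounded by $L\ge1$. We observe $(\mathbf X+\mathbf Z)_\Omega$, where $\mathbf Z$ is any noise matrix independent of these vectors, possibly zero.

Standard Gaussian factors satisfy **A2** with $L=1$. The size of the part of $\mathbf X$ beyond rank $r$, and the error of the best fit on $\Omega$, are
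$$\tau:=\Big(\sum_{k>r}\sigma_k^2\Big)^{1/2},\qquad \delta_\Omega(\mathbf X):=\inf_{\operatorname{rank}\mathbf Y\le r}\frac{\|(\mathbf X-\mathbf Y)_\Omega\|_2}{\sqrt m}.$$
We write $\delta(\mathbf X)$ for the second quantity when all $dN$ entries are used. The following is our main result.

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let **A2** and **R1** hold, let $0<\epsilon<1$, and put*
$$h:=\tau\Big(\frac{\epsilon}{C_0rL}\Big)^{80\,r\,m/\kappa}.$$
*With probability at least $1-\epsilon$, every matrix of rank at most $r$ differs from $\mathbf X+\mathbf Z$ by more than $h$ in at least $\kappa/(64r)$ observed entries. In particular,*
$$\delta_\Omega(\mathbf X+\mathbf Z)\ge h\sqrt{\frac{\kappa}{64\,r\,m}}.$$

The last bound depends on the pattern only through $m/\kappa$, and on the spectrum only through $\tau$. The next proposition shows that the ratio $m/\kappa$ matters for every pattern, and that its effect can be exponential.

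**Proposition 1.** *(a) For every $\Omega$ and every $c>2\sqrt{\kappa/m}$, there is a Gaussian instance of **A2** in which $\delta_\Omega(\mathbf X)\le c\tau$ with probability at least $1/2$.*

*(b) Let $r=2$. For all $n,k\ge1$ there are a pattern with $\kappa=k$ and $m/\kappa=10n+9$, and an instance of **A2** with $R=5$ and $L\le C$, in which $\delta_\Omega(\mathbf X)\le C(2/3)^n\tau$ always.*

Fix $r$, and consider a family of patterns of any sizes. Call it *stable* if for all $L$ and $\epsilon$ there is $c>0$ such that $\mathsf P\big(\delta_\Omega(\mathbf X+\mathbf Z)\ge c\tau\big)\ge1-\epsilon$ for every $\Omega$ in the family and every instance of **A2** with that $L$. We can now answer Problem 2.

**Corollary 1.** *A family is stable if and only if its members satisfy **R2** with a common $\gamma>0$. If **A2** and **R2** hold and the factors have mean zero, then with probability at least $1-\epsilon$,*
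$$\delta(\mathbf X)\le K\,\delta_\Omega(\mathbf X+\mathbf Z),\tag{2}$$
*where $K$ depends only on $r,\gamma,L$ and $\epsilon$.*

The constant in Theorem 2 deteriorates quickly with $r$. With more entries, still in arbitrary positions, the dependence on $r$ disappears.

**Theorem 3.** *There is an absolute constant $C_1$ with the following property. Let **A2** hold, let $0<\epsilon<1$, and suppose that*
$$m\ge C_1\,r\big(N+rd\log^2(2r)\big).$$
*Then $\delta_\Omega(\mathbf X+\mathbf Z)\ge\big(\epsilon/(C_1L)\big)^4\tau$ with probability at least $1-\epsilon$.*

When $N\ge rd\log^2(2r)$, this asks for $\mathcal O(r)$ entries per column on average. That order is optimal, since a pattern with $r$ entries in each column has $\kappa=0$.

## III. Why does this matter?

Theorem 1 contains the main theorem of [2]. The sum in (1) is the number of columns of the constraint matrix used there. Condition C1 of [2] makes this number exceed $r(d-r)$, so it implies **R1**, and its Hall-type inequalities can be dropped. Likewise, the sampling result of [2] uses $N>r(d-r)$ columns with at least $\max\{12(\log(d/\epsilon)+1),2r\}$ random entries each. By (1), $r+1$ entries per column suffice, in any positions.

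Theorem 2 turns the converse into a statement about training error. It puts no bound on the entries or the coherence of the fitted matrix. Hence the residual of any solver can be substituted on the right of (2), whether or not the solver found an optimum. The theorem also tolerates an adversary who sees $\mathbf X$. If every observation is moved by at most $h/2$, and up to $\kappa/(128r)$ of them are overwritten, then at least $\kappa/(128r)$ discrepancies larger than $h/2$ remain.

Finally, certifying the rank is easier than completing the matrix. A pattern that satisfies **R2** may be disconnected or may miss entire rows. Accordingly, (2) says that $\mathbf X$ is close to *some* rank-$r$ matrix, which need not be the fitted one.

## IV. Checking the conditions in practice

When (1) is inconclusive, $\kappa$ can be found with probability 1 by the Jacobian test of [10], [11].

**Algorithm 1: Compute the redundancy of $\Omega$.**

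1. Draw $\mathbf U\in\mathbb R^{d\times r}$ and $\mathbf V\in\mathbb R^{N\times r}$ with independent Gaussian entries.
2. Form the sparse $m\times r(d+N)$ matrix $\mathbf J_r(\Omega)$ at $(\mathbf U,\mathbf V)$.
3. Output $m-\operatorname{rank}\mathbf J_r(\Omega)$.

From now on we view $T\subseteq\Omega$ as a bipartite graph. Its edges are the entries, its vertices are the rows and columns that it touches, and $n(T)$ is the number of these vertices.

**Lemma 1.** *Deleting one entry of $T$ lowers $\kappa(T)$ by 0 or 1. Deleting a vertex of degree at most $r$ leaves $\kappa(T)$ unchanged. Moreover, $\kappa(T)\ge|T|-rn(T)$, and (1) holds.*

*Proof.* The number $\kappa(T)$ is the dimension of the space of linear relations among the rows of a generic $\mathbf J_r(T)$. This gives the first claim.

Attach to each vertex its row of $\mathbf U$ or $\mathbf V$. A relation among the rows of $\mathbf J_k(T)$, read in the $k$ columns that belong to one vertex, is a relation among the vectors of its neighbors. Any $k$ of these vectors are independent. Therefore
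$$\text{every relation among the rows of }\mathbf J_k(T)\text{ vanishes at each vertex of degree at most }k.\tag{3}$$
This gives the second claim. The third holds because $\mathbf J_r(T)$ has $rn(T)$ nonzero columns.

For (1), let $T$ consist of the entries in the $N'$ columns with $\ell_j>r$. On $\mathbb R^{d\times r}\times\mathbb R^{N'\times r}$, the Jacobian annihilates the $r^2$-dimensional space of pairs $(\mathbf U\mathbf A,-\mathbf V\mathbf A^{\mathsf T})$. Hence $\kappa\ge\kappa(T)\ge|T|-r(d+N'-r)$. This is the first inequality in (1), and the second is immediate. □

## V. Proofs

We use three published results.

- **(F1)** A subset of $\mathbb R^p$ defined by polynomial equations of degree at most 2 has at most $3^p$ connected components [12].
- **(F2)** Let $\xi$ have independent coordinates with densities at most $L$, and let $\mathbf A$ have $s$ linearly independent rows. Then $\mathbf A\xi$ has density at most $(CL)^s\det(\mathbf A\mathbf A^{\mathsf T})^{-1/2}$. This is [13, Theorem 1.1], stated there for orthogonal projections, after a linear change of variables.
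- **(F3)** Any $s\ge q$ polynomials of degree at most $D$ on $\mathbb R^q$ realize at most $(CDs/q)^q$ sign vectors in $\{-,0,+\}^s$ [14], [15].

We also use a consequence of Markov's inequality, which we call *averaging*. If finitely many events carry nonnegative weights and each fails with probability at most $p$, then with probability at least $1-2p$ the events that occur carry at least half of the total weight. No independence is needed.

### A. The exact converse

Call $T$ *$K$-degenerate* if every nonempty subset of $T$ has a vertex of degree at most $K$. Equivalently, the vertices of $T$ can be ordered so that each has at most $K$ earlier neighbors. The next lemma uses the concavity of dimensions of secant varieties, which goes back to Palatini and Terracini; see [16].

**Lemma 2.** *Let $T$ be $K$-degenerate with $\kappa(T)\ge1$. There is $B\subseteq T$, with all degrees larger than $r$, such that $\rho_{r+1}(B)=|B|$ and $\kappa(B)\ge\kappa(T)/K$.*

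*Proof.* Applying (3) to the support of a relation shows that $\rho_K(T)=|T|$. In particular, $K>r$.

The column space of $\mathbf J_k(T)$ is $E_1+\dots+E_k$, where $E_l$ depends only on the $l$th columns of $\mathbf U$ and $\mathbf V$, by the same formula for every $l$. Adding $E_{k+1}$ to $E_1+\dots+E_k$ raises the dimension by no more than adding it to $E_2+\dots+E_k$. So the increments $\rho_{k+1}(T)-\rho_k(T)$ are nonincreasing, and
$$\kappa(T)=\rho_K(T)-\rho_r(T)\le K\big(\rho_{r+1}(T)-\rho_r(T)\big).$$

Let $B$ index a basis of the rows of a generic $\mathbf J_{r+1}(T)$. Then $\kappa(B)\ge\rho_{r+1}(T)-\rho_r(T)$. Finally, repeatedly delete vertices of degree at most $r$. By Lemma 1 this does not change $\kappa(B)$. □

*Proof.* (Theorem 1) (a) Let $T\subseteq\Omega$ have $\kappa(T)\ge1$, and take $B$ from Lemma 2 with $K=|T|$. Since $\rho_r(B)<|B|$, Sard's theorem shows that $\{\mathbf Y_B:\operatorname{rank}\mathbf Y\le r\}$ is a null set. Since $\rho_{r^\star}(B)=|B|$, the map $(\mathbf U,\mathbf V)\mapsto\mathbf X_B$ is a submersion outside a closed null set, so preimages of null sets are null. Thus almost surely no matrix of rank at most $r$ equals $\mathbf X$ on $T$.

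There are finitely many sets $T$. So almost surely, every $T\subseteq\Omega$ on which such a matrix equals $\mathbf X$ has $|T|=\rho_r(T)\le m-\kappa$.

(b) Choose $T\subseteq\Omega$ with $\rho_r(T)=|T|=m-\kappa$, and rank-$r$ factors $\mathbf U,\mathbf V$ at which $\mathbf J_r(T)$ has full row rank. The vectors $\mathbf Y_T$ with $\mathbf Y$ of rank $r$ then cover an open neighborhood $O$ of $(\mathbf U\mathbf V^{\mathsf T})_T$. The rank-$r^\star$ matrices with $\mathbf X_T\in O$ form a relatively open set. It is nonempty because $\mathbf U\mathbf V^{\mathsf T}$ is a limit of rank-$r^\star$ matrices. □

### B. The stable converse

We first extract sparse pieces from $\Omega$. On each piece, we show that the data admitting a good fit occupy a tiny fraction of every cube of side $\tau$. We then show that $\mathbf X$ is unlikely to fall in such a set, however large $\sigma_1/\tau$ is.

Call $B$ a *witness* if it is $4r$-degenerate, all its degrees exceed $r$, $\rho_{r+1}(B)=|B|$, and $\kappa(B)\ge1$.

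**Lemma 3.** *Under **R1**, $\Omega$ contains disjoint witnesses $B_1,B_2,\dots$ such that*
$$\sum_t\kappa(B_t)\ge\frac{\kappa}{16r}\qquad\text{and}\qquad\frac{|B_t|}{\kappa(B_t)}\le\frac{8rm}{\kappa}\quad\text{for all }t.$$

*Proof.* Call a nonempty set $T$ dense if $|T|\ge2rn(T)$. Remove inclusion-minimal dense sets $T_1,T_2,\dots$ from $\Omega$ until the remainder $T_0$ contains none. For $t\ge1$, deleting one entry of $T_t$ destroys density, so $|T_t|=2rn(T_t)$. Hence, for all $t\ge0$, every nonempty subset of $T_t$ has average degree at most $4r$, and $T_t$ is $4r$-degenerate.

By Lemma 1, $\kappa(T_t)\ge|T_t|/2$ for $t\ge1$. If $\sum_{t\ge1}|T_t|\ge\kappa/2$, keep these sets. Otherwise keep only $T_0$, which then has $\kappa(T_0)\ge\kappa/2$. In both cases the kept sets have total redundancy at least $\kappa/4$, and each satisfies $|T|/\kappa(T)\le2m/\kappa$. Apply Lemma 2 to each with $K=4r$. □

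The next estimate uses the slicing method of Vitushkin [17]. Related bounds on tubes and covering numbers appear in [18], [19].

**Lemma 4.** *Let $B$ be a witness with $b$ entries, and let $0<h\le\tau$. Let $W$ be the set of $x\in\mathbb R^B$ for which some $\mathbf Y$ of rank at most $r$ satisfies $|x_{ij}-Y_{ij}|\le h$ on all but at most $\kappa(B)/2$ entries of $B$. For every axis-parallel cube $Q$ of side $\tau$,*
$$\operatorname{vol}(W\cap Q)\le C^b(h/\tau)^{\kappa(B)/2}\,\tau^b.$$

*Proof.* The set $W$ is semialgebraic, hence measurable. Fix $T\subseteq B$ with $|B\setminus T|\le\kappa(B)/2$, and let $\rho=\rho_r(T)$. Lemma 1 gives $|T|-\rho\ge\kappa(B)/2$. The vectors $\mathbf Y_T$ form the image of a quadratic map $F:\mathbb R^p\to\mathbb R^T$ with $p=rn(B)$. As all degrees in $B$ exceed $r$, we have $p\le2b$.

Put a cubical grid of mesh $h$ on $\mathbb R^T$, and call the affine hull of any face of a cell a *flat*. By Sard's theorem, the projection of the image of $F$ onto any $\rho+1$ coordinates is null. So we can translate the grid so that no flat of codimension larger than $\rho$ meets the image.

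Consider the closed cells within $\ell_\infty$-distance $h$ of the projection $Q_T$ of $Q$. They are bounded by at most $6\tau/h$ hyperplanes in each direction. They therefore determine at most $2^b(6\tau/h)^\rho$ flats of codimension at most $\rho$.

For each of these cells that meets the image, choose a face $\Phi$ of least dimension that meets the image, possibly the cell itself. Let $A$ be its flat. The image avoids the relative boundary of $\Phi$, so $F^{-1}(\Phi)$ is a nonempty open and closed subset of $F^{-1}(A)$. Distinct chosen faces with the same flat give disjoint subsets. By **F1**, each flat accounts for at most $9^b$ chosen faces. A face lies in at most $2^b$ cells, so at most $36^b(6\tau/h)^\rho$ of our cells meet the image.

Enlarging these cells to side $3h$ covers every point of $Q_T$ within distance $h$ of a point of the image. Such points thus have volume at most $C^b\tau^\rho h^{|T|-\rho}$. Multiply by $\tau^{b-|T|}$ and sum over the at most $2^b$ choices of $T$. □

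We will need determinants of size $b$ to be at least $c^b$. The following variant of the fact that a nonzero integer polynomial has Mahler measure at least 1 [20] provides this.

**Lemma 5.** *Let $P$ be a nonzero polynomial with integer coefficients and degree at most $D$, where $D\ge1$. Let $\xi$ have independent coordinates with densities at most $L\ge1$. Then $\mathsf E|P(\xi)|^{-1/(2D)}\le5L$.*

*Proof.* For every $z\in\mathbb C$,
$$\mathsf E|\xi_1-z|^{-1/2}\le1+L\int_{-1}^1|x|^{-1/2}dx\le5L.$$
We prove the bound $(5L)^{\deg P/D}$ by induction on the number of variables. It holds for nonzero integer constants. In general, let $P$ have degree $a$ and leading coefficient $P_1$ in $\xi_1$. Given the other variables, almost surely $P=P_1\prod_{l=1}^a(\xi_1-z_l)$ with $z_l\in\mathbb C$. By Hölder's inequality, the expectation of $|P|^{-1/(2D)}$ over $\xi_1$ is at most $|P_1|^{-1/(2D)}(5L)^{a/D}$. Since $\deg P_1\le\deg P-a$, the induction closes. □

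**Lemma 6.** *Let **A2** hold, and let $B$ be a witness with $b$ entries. Suppose that a Borel set $W\subseteq\mathbb R^B$ satisfies $\operatorname{vol}(W\cap Q)\le\theta\tau^b$ for every axis-parallel cube $Q$ of side $\tau$. Then for $0<\epsilon<1$,*
$$\mathsf P(\mathbf X_B\in W)\le\epsilon+(CrL/\epsilon)^{4b}\,\theta.$$

*Proof.* Let $M\ge1$. The cubes of a grid of mesh $\tau$ that meet an $\ell_1$-ball of radius $M\tau b$ lie in the concentric ball of twice that radius. The latter has volume $(4M\tau b)^b/b!\le(11M\tau)^b$. Hence
$$\operatorname{vol}(W\cap\mathcal B)\le\theta(11M\tau)^b\quad\text{for every }\ell_1\text{-ball }\mathcal B\text{ of radius }M\tau b.\tag{4}$$
Write $\sigma=\sigma_{r+1}$.

*Case 1: $\sigma^2\ge\tau^2/(8r)$.* The Jacobian of $\mathbf X_B$ in the variables $u_{ik},v_{jk}$ with $k\le r+1$ is $\mathbf J_{r+1}(B)$, with each column multiplied by its weight $\sigma_k$. Choose $b$ of these variables, $\xi_1,\dots,\xi_b$, for which the minor $P$ of $\mathbf J_{r+1}(B)$ is not identically zero. Then $P$ is an integer polynomial of degree $b$. Let $s_a\ge\sigma$ be the weight of $\xi_a$, and put
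$$M=\frac{8r}{\epsilon},\qquad S=\sum_{(i,j)\in B}\ \sum_{k\le r+1}\big(|u_{ik}|+|v_{jk}|\big).$$
We have $\mathsf ES\le4rb$. By Markov's inequality and Lemma 5, the event
$$\mathcal G=\big\{S\le Mb,\ \ |P|\ge(\epsilon/(10L))^{2b}\big\}$$
has probability at least $1-\epsilon$.

Condition on all variables other than $\xi$. Tile $\mathbb R^b$ by boxes whose side in direction $a$ is $\sigma/s_a\le1$. On $\mathcal G$ we have $\|\xi\|_1\le S\le Mb$. By the volume bound above, at most $(11M)^b\prod_a(s_a/\sigma)$ boxes meet $\mathcal G$.

Fix such a box and a point of $\mathcal G$ in it. When we move from that point within the box, $u_{ik}$ and $v_{jk}$ change by at most $\sigma/\sigma_k$ for $k\le r+1$. So $\sigma_ku_{ik}v_{jk}$ changes by at most $\sigma(|u_{ik}|+|v_{jk}|+1)$. The image of the box under $\xi\mapsto\mathbf X_B$ therefore lies in an $\ell_1$-ball of radius $\sigma(M+r+1)b\le2M\tau b$.

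This map has degree at most 2. By Bézout's theorem, each value has at most $2^b$ preimages at which the Jacobian determinant $P\prod_as_a$ is nonzero. The change of variables formula and (4) show that the part of the box where $\mathcal G$ holds and $\mathbf X_B\in W$ has volume at most
$$\frac{2^b\,\theta\,(22M\tau)^b\,(10L/\epsilon)^{2b}}{\prod_as_a}.$$
Sum over the boxes and use that $\xi$ has density at most $L^b$. The weights $s_a$ cancel, leaving
$$\mathsf P(\mathcal G,\ \mathbf X_B\in W)\le\theta\Big[484\,M^2L\Big(\frac{10L}{\epsilon}\Big)^2\frac\tau\sigma\Big]^b\le(CrL/\epsilon)^{4b}\theta.$$

*Case 2: $\sigma^2<\tau^2/(8r)$.* Condition on the first $r$ terms of $\mathbf X$. The hypothesis on $W$ is invariant under translation, so it suffices to treat $\mathbf X'=\sum_{k>r}\sigma_k\mathbf u_k\mathbf v_k^{\mathsf T}$.

Order the vertices of $B$ so that each vertex $w$ has $b_w\le4r$ earlier neighbors. Then $\sum_wb_w=b$. Let $\xi_w$ be the vector of factor entries of $w$ with $k>r$. The entries of $\mathbf X'$ that join $w$ to earlier vertices form the vector $\mathbf A_w\xi_w$. Here $\mathbf A_w$ has one row $(\sigma_k\xi_{w',k})_{k>r}$ for each earlier neighbor $w'$. Let
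$$\Gamma=\prod_{w:\,b_w\ge1}\det(\mathbf A_w\mathbf A_w^{\mathsf T})^{1/2}.$$
Integrating out the $\xi_w$ in reverse order, with **F2** at each step, gives
$$\mathsf E\big[\Gamma\,\mathbf 1\{\mathbf X'_B\in E\}\big]\le(CL)^b\operatorname{vol}(E)\quad\text{for every Borel set }E.\tag{5}$$

To bound $\Gamma$ from below, fix $w$ with $s=b_w\ge1$. Split the columns of $\mathbf A_w$ into consecutive groups of $s$, and discard an incomplete last group. Let $\mathbf G_t$ be the $t$th group with the weights $\sigma_k$ removed, and let $\lambda_t=\sigma_{r+ts}^2$. Since the weights are nonincreasing,
$$\mathbf A_w\mathbf A_w^{\mathsf T}\succeq\sum_t\lambda_t\mathbf G_t\mathbf G_t^{\mathsf T},\qquad\sum_t\lambda_t\ge\frac{\tau^2-(s-1)\sigma^2}{s}\ge\frac{\tau^2}{8r}.$$
Put $\zeta_w=(8r/\tau^2)\det(\mathbf A_w\mathbf A_w^{\mathsf T})^{1/s}$. By Minkowski's determinant inequality, $\zeta_w$ is at least a convex combination of the numbers $|\det\mathbf G_t|^{2/s}$. Convexity of $x^{-1/4}$ and Lemma 5 give $\mathsf E\zeta_w^{-1/4}\le5L$.

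The inequality of arithmetic and geometric means now gives $\mathsf E\prod_w\zeta_w^{-b_w/(4b)}\le5L$. So with probability at least $1-\epsilon/2$,
$$\Gamma\ge\Gamma_0:=\big(\tau/\sqrt{8r}\big)^b\big(\epsilon/(10L)\big)^{2b}.$$

Each entry of $\mathbf X'$ has variance at most $\tau^2$. So with probability at least $1-\epsilon/2$, $\mathbf X'_B$ lies in the $\ell_1$-ball $\mathcal B$ of radius $2\tau b/\epsilon$ about its mean. By (4) and (5) with $E=W\cap\mathcal B$,
$$\mathsf P(\mathbf X'_B\in W)\le\epsilon+\frac{(CL)^b\,\theta\,(22\tau/\epsilon)^b}{\Gamma_0}\le\epsilon+(CrL/\epsilon)^{4b}\theta.\qquad\square$$

*Proof.* (Theorem 2) Condition on $\mathbf Z$. Let $B$ be one of the witnesses in Lemma 3, let $b=|B|$, and let $W$ be its set in Lemma 4. Since $b\le8r(m/\kappa)\kappa(B)$, the translate $W-\mathbf Z_B$ satisfies the hypothesis of Lemma 6 with
$$\theta=C^b(h/\tau)^{\kappa(B)/2}\le C^b\Big(\frac{\epsilon}{C_0rL}\Big)^{5b}.$$
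Apply that lemma with $\epsilon/4$. If $C_0$ is large enough, it gives $\mathsf P\big((\mathbf X+\mathbf Z)_B\in W\big)\le\epsilon/2$.

By averaging, with probability at least $1-\epsilon$ the witnesses with $(\mathbf X+\mathbf Z)_B\notin W$ have total redundancy at least $\kappa/(32r)$. On each of them, every matrix of rank at most $r$ errs by more than $h$ in more than $\kappa(B)/2$ entries. The witnesses are disjoint, so these counts add. □

### C. Sharpness

*Proof.* (Proposition 1(a)) Let $\mathbf X=s\mathbf U\mathbf V^{\mathsf T}+\mathbf u\mathbf v^{\mathsf T}$ with $s\ge1$, where the factors are standard Gaussian and $\mathbf U,\mathbf V$ have $r$ columns. Then $\tau=1$. Let $\Pi$ be the orthogonal projection onto the complement of the column space of $\mathbf J_r(\Omega)$ at $(\mathbf U,\mathbf V)$. It has rank $\kappa$ almost surely. Choose $\dot{\mathbf U},\dot{\mathbf V}$ with
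$$(\dot{\mathbf U}\mathbf V^{\mathsf T}+\mathbf U\dot{\mathbf V}^{\mathsf T})_\Omega=(I-\Pi)(\mathbf u\mathbf v^{\mathsf T})_\Omega.$$
The matrix $\mathbf Y=s(\mathbf U+\dot{\mathbf U}/s)(\mathbf V+\dot{\mathbf V}/s)^{\mathsf T}$ has rank at most $r$, and $(\mathbf X-\mathbf Y)_\Omega\to\Pi(\mathbf u\mathbf v^{\mathsf T})_\Omega$ as $s\to\infty$.

The products $u_iv_j$ are orthonormal in $L^2$ and independent of $\Pi$, so the squared norm of this limit has mean $\kappa$. Hence $\limsup_{s\to\infty}\delta_\Omega(\mathbf X)<c$ with probability at least $3/4$. By Fatou's lemma, any sufficiently large $s$ works. □

*Proof.* (Proposition 1(b)) We build a pattern whose completion iterates the angle-doubling map. It suffices to treat $k=1$, and then take $k$ copies on disjoint rows and columns.

The rows are $g_1,g_2,g_3,a_0,\dots,a_n,p_1,\dots,p_n$. The table lists the columns, their observed rows, and a reference value for each observed entry, for $1\le t\le n$.

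| Column | Observed rows (reference values) |
|---|---|
| $c$ | $g_1\,(1),\ g_2\,(0),\ g_3\,(1),\ a_0\,(0),\ a_n\,(0)$ |
| $c'$ | $g_1\,(0),\ g_2\,(1),\ g_3\,(-1),\ a_0,\dots,a_n\,(1)$ |
| $s_t$ | $g_1\,(1),\ a_{t-1}\,(0),\ p_t\,(1)$ |
| $s'_t$ | $g_2\,(1),\ a_{t-1}\,(2),\ p_t\,(1)$ |
| $s''_t$ | $g_3\,(0),\ p_t\,(1),\ a_t\,(1)$ |

Here $m=10n+9$, $d=2n+4$ and $N=3n+2$, so $\kappa\ge1$ by (1). Order the vertices as $c,c',g_1,g_2,g_3,a_0$, followed by $s_t,s'_t,p_t,s''_t,a_t$ for $t=1,\dots,n$. Once the entry $(a_n,c)$ is removed, every vertex after the first two has exactly two earlier neighbors. By Lemma 1, $\kappa=1$.

Suppose that every observed value is within $\eta$ of its reference value. We construct a fit by assigning a vector in $\mathbb R^2$ to each vertex and taking inner products. Put $c=(1,0)$, $c'=(0,1)$, $g_i=(X_{g_ic},X_{g_ic'})$ and $a_0=(y_0,X_{a_0c'})$, where $y_0$ is free. Determine each later vector from the two linear equations given by its earlier neighbors. This gives $a_t=(y_t,X_{a_tc'})$ with $y_t=f_t(y_{t-1})$ for some rational function $f_t$.

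Represent $(w_1/w_0,w_2/w_0)$ by the triple $(w_1,w_2,w_0)$. The vector whose inner products with $w,w'$ are $x,x'$ is represented by $(w_1,w_2,-xw_0)\times(w'_1,w'_2,-x'w'_0)$. Start from the triple $(y,X_{a_{t-1}c'},1)$ for $a_{t-1}$. The triples of $s_t,s'_t$ then have degree at most 1 in $y$, and those of $p_t,s''_t,a_t$ have degree at most 2. Their coefficients are polynomials in a bounded number of observed values, the same polynomials for every $t$. At the reference values the five triples are
$$(1,-y,1),\quad(-1,-y,-y),\quad(-y^2-y,\,1-y,\,-2y),\quad(-2y,\,-2y,\,1-2y-y^2),\quad(y^2-1,\,2y,\,2y).$$
There $f_t(y)=(y^2-1)/(2y)$. In the coordinate $y=\cot\vartheta$, this is the map $\vartheta\mapsto2\vartheta$ of $\mathbb R/\pi\mathbb Z$.

The numerator and denominator, viewed as binary quadratic forms, have no common zero. So for a small absolute $\eta$, every $f_t$ is a smooth circle map with derivative at least $3/2$, and the last coordinate of each triple remains a nonzero polynomial. The composition $f_n\circ\dots\circ f_1$ then maps every closed arc of length $\pi(2/3)^n$ onto the whole circle. Hence some $y_0^*$ with $|y_0^*-X_{a_0c}|\le C(2/3)^n$ is mapped to $X_{a_nc}$.

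For all but finitely many $y_0$, all the linear systems are nonsingular. The fit then matches every observation except possibly $(a_0,c)$ and $(a_n,c)$, where its values are $y_0$ and $y_n$. Letting $y_0\to y_0^*$ gives $\delta_\Omega(\mathbf X)\le C(2/3)^n$.

It remains to realize such data under **A2**. There are five types of rows, $g_1,g_2,g_3,a,p$, and within a column the reference value depends only on the type. Take one component per type, with $\sigma_1=\dots=\sigma_5=8$. Center $u_{il}$ at $1/2$ if row $i$ has type $l$, and at 0 otherwise. Center $v_{jl}$ at one quarter of the reference value of column $j$ on type $l$, or at 0 if there is none. Let each variable be uniform on an interval about its center, of sufficiently small absolute length. □

*Proof.* (Corollary 1) Theorem 2 shows that **R2** implies stability. Proposition 1(a) rules out stability, already for $L=1$ and $\epsilon=1/4$, if $\kappa/m$ has infimum 0 over the family. For centered factors, comparing $\mathbf X$ with the sum of its first $r$ terms gives $\mathsf E\,\delta(\mathbf X)^2\le\tau^2$. So $\delta(\mathbf X)\le\tau\sqrt{2/\epsilon}$ with probability at least $1-\epsilon/2$. Together with Theorem 2 applied with $\epsilon/2$, this gives (2). □

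### D. Constants independent of the rank

The next lemma is the double-sampling argument of Vapnik and Chervonenkis, in the unbalanced form of [21]. Sign vectors were applied to low-rank matrices in [8], and Step 2 below is an instance of the small-ball method [22].

**Lemma 7.** *Let $\xi_1,\dots,\xi_n$ be independent random vectors. Let $f_j(x,a)$ be polynomials of degree at most $D$ in $a\in\mathbb R^q$, where $D,q\ge1$ and $n\ge4q\log_2(2D)$. Suppose that $\mathsf P(f_j(\xi_j,a)<0)\le p$ for all $j$ and $a$. Then with probability at least $1-Cp$, for every $a$, fewer than $n/2$ of the values $f_j(\xi_j,a)$ are negative.*

*Proof.* We may assume that $0<p\le1/20$. Let $g=\lceil1/p\rceil$. Draw an $n\times g$ array of independent vectors whose $j$th row consists of copies of $\xi_j$. Mark one position in each row, uniformly and independently. The marked vectors are distributed as the original sample.

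If the conclusion fails for the marked vectors, fix a rational $a$, depending only on them, for which it fails. Call a position in row $j$ negative if $f_j(\cdot,a)<0$ there. The expected number of negative unmarked positions is at most $n(g-1)p\le n$. So with conditional probability at least $1/2$, at most $3n$ positions are negative, and at least $n/2$ of them are marked.

Now condition on the array instead. By **F3**, as $a$ varies there are at most $(CDng/q)^q$ sets of negative positions. Let $k=\lceil n/2\rceil$. A fixed set of at most $3n$ positions contains at least $k$ marks with probability at most $(3n/g)^k/k!\le(6e/g)^{n/2}$. Since $q\le n/4$, $D^q\le2^n$ and $(n/q)^q\le e^n$, the failure probability is at most
$$2(CDng/q)^q(6e/g)^{n/2}\le(Cp)^{n/4}.$$
As $n\ge4$, this is at most $Cp$ whenever $Cp\le1$. □

We also need a small-ball bound. Let $\xi$ be as in **F2**, with $L\ge1$. For any matrix $\mathbf M\ne0$, any vector $z$ and any $\eta>0$,
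$$\mathsf P\big(\|\mathbf M\xi+z\|_2<\eta\|\mathbf M\|_F\big)\le CL\sqrt\eta.\tag{6}$$
To see this, normalize the nonzero rows of $\mathbf M$. The ratio $\|\mathbf M\xi+z\|_2^2/\|\mathbf M\|_F^2$ is then at least a convex combination of squares of variables whose densities are at most $CL$, by **F2**. Its power $-1/4$ has mean at most $CL$, by convexity and Lemma 5. Markov's inequality gives (6).

*Proof.* (Theorem 3) Put $\ell=16r$ and $\phi=\lceil4r\log_2(4r)\rceil$. A *block* consists of $n\ge1$ columns with exactly $\ell$ entries each, all lying in a set $I$ of rows with $n\ge\phi|I|$. We also call the transpose of such a set a block. Fix $0<\eta<1$.

*Step 1: disjoint blocks cover half of $\Omega$.* Let $T\subseteq\Omega$ contain no block, and put $\Delta_0=4\ell\phi$. Suppose that $n$ columns of $T$ each have at least $\Delta\ge2\ell$ entries in a set of $d'$ rows. We claim that
$$n\Delta\le\Delta_0d'.\tag{7}$$
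Keep each of these rows independently with probability $2\ell/\Delta$. By Chebyshev's inequality, each column retains at least $\ell$ entries with probability at least $1/2$. If (7) failed, the expected number of such columns would exceed $\phi$ times the expected number of kept rows. Some outcome would then contain a block. The same argument applies after transposition.

Applying (7) to the larger side of any nonempty subset of $T$ shows that $T$ is $\Delta_0$-degenerate. We now count the entries of $T$ by column degree.

- If the columns of degree at least $2\Delta_0$ hold $m_1$ entries, then degeneracy gives $m_1\le\Delta_0\big(d+m_1/(2\Delta_0)\big)$, so $m_1\le2\Delta_0d$.
- By (7), each dyadic range of degrees between $2\ell$ and $2\Delta_0$ holds at most $2\Delta_0d$ entries. There are $\lceil\log_2(4\phi)\rceil$ such ranges.
- The remaining columns hold at most $2\ell N$ entries.

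Thus $|T|\le Cr(N+rd\log^2(2r))$. If $C_1$ is large, a maximal family of disjoint blocks therefore covers at least $m/2$ entries.

*Step 2: any $\ell$ rows detect the tail.* Write $\mathbf X=\mathbf U\boldsymbol\Sigma\mathbf V^{\mathsf T}$ with $\boldsymbol\Sigma=\operatorname{diag}(\sigma_k)$. For a set $\omega$ of $\ell$ rows, let $t(\omega)$ be the Frobenius distance from $\mathbf U_\omega\boldsymbol\Sigma$ to the matrices of rank at most $r$. We claim that
$$\mathsf P\big(t(\omega)^2<\eta^2\ell\tau^2/8\big)\le CL\eta.\tag{8}$$

Split $[R]$ into consecutive groups $J$ of size $2r$, the last possibly smaller. Let $\lambda_J$ be the sum of $\sigma_k^2$ over $J$ without its first $r$ indices. Since the weights are nonincreasing, $\sum_J\lambda_J\ge\tau^2/2$.

Apply Lemma 7 to the $\ell\ge8|J|$ rows of $\mathbf U_{\omega,J}$, with $f(x,a)=\langle x,a\rangle^2-\eta^2\|a\|_2^2$. By **F2** we can take $p=CL\eta$. So with probability at least $1-CL\eta$, the least singular value of $\mathbf U_{\omega,J}$ is at least $\eta\sqrt{\ell/2}$. In that case, by the Eckart–Young theorem, the squared distance from $\mathbf U_{\omega,J}\boldsymbol\Sigma_J$ to rank at most $r$ is at least $\eta^2\ell\lambda_J/2$. The sum of these squared distances over $J$ is at most $t(\omega)^2$, so averaging gives (8).

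*Step 3: the residual on a block.* Assumption **A2** is symmetric under transposition, so consider a block $B$ whose $n$ columns are observed on sets $\omega_j\subseteq I$. Condition on $\mathbf U$ and $\mathbf Z$. The observed columns are the independent vectors $x_j=\mathbf U_{\omega_j}\boldsymbol\Sigma\xi_j+z_j$, where $\xi_j$ is the corresponding row of $\mathbf V$ and $z_j$ is fixed. For $\mathbf A\in\mathbb R^{I\times r}$, let
$$f_j(x_j,\mathbf A)=\operatorname{Gram}(\mathbf A_{\omega_j},x_j)-\eta^2t(\omega_j)^2\operatorname{Gram}(\mathbf A_{\omega_j}),$$
where $\operatorname{Gram}$ is the Gram determinant of the listed columns. This polynomial has degree at most $2r$ in $\mathbf A$. It is negative exactly when $\mathbf A_{\omega_j}$ has rank $r$ and the distance from $x_j$ to its span is less than $\eta t(\omega_j)$.

If $\Pi$ projects onto the orthogonal complement of that span, then $\|\Pi\mathbf U_{\omega_j}\boldsymbol\Sigma\|_F\ge t(\omega_j)$. By (6), $f_j$ is negative with probability at most $CL\sqrt\eta$. Since $n\ge\phi|I|$, Lemma 7 applies with $q=r|I|$ and $D=2r$. Also, by (8) and Markov's inequality, with probability at least $1-CL\eta$ at most $n/4$ columns have $t(\omega_j)^2<\eta^2\ell\tau^2/8$.

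So with probability at least $1-CL\sqrt\eta$, the following holds for every $\mathbf A$ whose restrictions $\mathbf A_{\omega_j}$ all have rank $r$: at least $n/4$ columns $x_j$ have squared distance at least $\eta^4\ell\tau^2/8$ from the span of $\mathbf A_{\omega_j}$. These matrices $\mathbf A$ are dense. By continuity, every $\mathbf Y$ of rank at most $r$ then satisfies
$$\|(\mathbf X+\mathbf Z-\mathbf Y)_B\|_2^2\ge|B|\,\eta^4\tau^2/32.$$

Finally, average over the blocks of Step 1 with weights $|B|$. With probability at least $1-CL\sqrt\eta$, we obtain $\delta_\Omega(\mathbf X+\mathbf Z)^2\ge\eta^4\tau^2/128$. Taking $\eta=(\epsilon/(CL))^2$ completes the proof. □

## VI. Conclusions

The redundancy of a sampling pattern decides what a low-rank fit reveals about the underlying matrix. One redundant entry is necessary and sufficient for an exact fit to certify the rank of a generic matrix. For matrices with random factors and fixed $r$, a constant fraction of redundant entries is necessary and sufficient for an approximate fit to certify approximate rank, uniformly in the dimensions and the spectrum. Neither statement needs random sampling or completability.

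We have not determined the best dependence on $r$. Theorem 3 removes it at the optimal order of sample size for wide matrices. For square matrices it uses a factor $r\log^2(2r)$ more entries than Theorem 2, and we do not know whether $\mathcal O(r(d+N))$ arbitrary entries always give a constant independent of $r$.
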